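# Non monotone semi-Lagrangian schemes for Hamilton–Jacobi–Bellman equations without an inverse CFL condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Camilli–Falcone scheme for possibly degenerate Bellman equations on $\mathbb R^d$, with bounded data that are Lipschitz in space and $\frac12$-Hölder in time. For reconstructions with nonnegative weights, Warin proved an error bound $O(h^{1/4}+\Delta x/h+\tilde K_h)$, where $\tilde K_h$ is a truncation tolerance. We extend this theorem to signed weights. We then construct a linear wide stencil reconstruction whose error is $O(h^{1/4}+\Delta x^{1/4})$, with no relation between $h$ and $\Delta x$. If the solution has $s\ge4$ bounded space derivatives and two bounded time derivatives, and the degree of the reconstruction is at least $s-1$, the error is $O(h+\Delta x^{s/4})$. In contrast, Warin's truncated cubic Gauss–Lobatto interpolators converge uniformly for all such data only if $\Delta x=o(h)$.

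## 1 Introduction

Consider the Hamilton–Jacobi–Bellman equation

$$
\partial_tv-\inf_{a\in A}\mathcal L^av=0\ \text{ in }(0,T]\times\mathbb R^d,\qquad v(0,\cdot)=g,\tag{1}
$$

where

$$
\mathcal L^av=\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2v)+b_a\cdot Dv+c_av+f_a .
$$

The coefficients depend on $(t,x)$, the matrix $\sigma_a$ has size $d\times q$, and $A$ is a complete metric space. After reversal of time, $v$ is the value function of a stochastic control problem with drift $b_a$, volatility $\sigma_a$, discount rate $-c_a$, running cost $f_a$ and final cost $g$.

The semi-Lagrangian scheme of Camilli and Falcone [6] has a time step $h$ and reconstructs the solution between the nodes of a grid of size $\Delta x$. The closest convergence results fall into three groups.

- **Monotone interpolation.** This fits the framework of Barles and Souganidis [2]. Debrabant and Jakobsen [7] obtained the error $h^{1/4}+\Delta x/h$. In [8] they obtained $h^{1/4}+\Delta x/\sqrt h$ on one side and $h^{1/10}+(\Delta x/\sqrt h)^{1/2}$ on the other. Picarelli and Reisinger [12] improved one side of the time error by using more quadrature points, and kept the term $\Delta x/h$.

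- **Truncated interpolation.** Warin [15] allowed nonnegative weights that depend on the data and sum to one up to $\tilde K_hh$. This covers clipped Lagrange and spline interpolators. The main theorem of [15] bounds the error by
$$C\big(h^{1/4}+\Delta x/h+\tilde K_h\big).\tag{2}$$

- **Filtered schemes.** These keep a high order scheme close to a monotone one [9, 4]. Theorem 3.1 of [4] gives the rate of the monotone scheme in general, and first order convergence for smooth solutions. High order is obtained there for the local truncation error.

A different convergence criterion for non monotone schemes was recently proposed in [3].

The bound (2) gives convergence only under the inverse CFL condition $\Delta x=o(h)$, and it does not improve with the degree of the interpolator. In the first test of [15], the high order interpolators are run with $\Delta x/h>150$.

We remove this condition. Theorem 1 is an error bound that allows signed weights and contains (2) as a special case. It rests on the fact that the scheme uses the reconstruction through means over pairs of points, so that only these means need to be nearly positive. Put

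$$
\delta_\rho=\min\Big\{\frac{\Delta x}{\sqrt h},\ (\Delta x+\sqrt h)^{1/3}\Big\}.\tag{3}
$$

For every $h$ and every $\Delta x\le1$ we have $\delta_\rho\le2\Delta x^{1/4}$. We construct a linear reconstruction $T^\star_\rho$ of arbitrary degree $m\ge3$, and prove the following for all small $h$ and $\Delta x$ (Theorem 2).

1. Under the hypotheses of [15] on the data, the error is at most $C(h^{1/4}+\delta_\rho)$.
2. If $v$ has $s$ bounded space derivatives, $4\le s\le m+1$, and two bounded time derivatives, the error is at most $C(h+\delta_\rho^{\,s})$. This bounds the error itself, not only the consistency error.

Any other interpolator obeys the same bounds, plus $C\tilde K_h$, once it is truncated to within $\tilde K_hh$ of $T^\star_\rho$.

A change of reconstruction or of truncation is necessary. For the cubic Gauss–Lobatto schemes of [15], the term $\Delta x/h$ in (2) is attained (Proposition 4).

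Several ingredients are borrowed. For small $h$, our reconstruction makes the scheme imitate the monotone schemes of [7], whose stencil length is decoupled from the time step; see also [11]. The high order step is a defect correction [13], and it confines the numerical viscosity to small scales, as spectral viscosity does [14]. The time error is estimated by Krylov's method [10], and we do not improve its exponent $1/4$. Our stencil is wide, and we do not treat boundaries.

Section 2 fixes the notation, and Section 3 proves the general bound. Section 4 constructs the operators. Section 5 derives lower bounds from two explicit test cases. The Appendix proves the estimate of the time error.

## 2 Notation and regularity results

We write $|w|_0$ for the supremum norm in $(t,x)$ and $\|w\|_\infty$ for the supremum norm in $x$. Set

$$
[w]_1=\sup\frac{|w(t,x)-w(t',x')|}{|x-x'|+|t-t'|^{1/2}},\qquad |w|_1=|w|_0+[w]_1 .
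$$

As in [15], we assume throughout that, for some $\hat K\ge1$,

$$
|g|_1+|\sigma_a|_1+|b_a|_1+|c_a|_1+|f_a|_1\le\hat K\qquad\text{for all }a\in A.\tag{4}
$$

We also assume $h\le1/(2\hat K)$, and set $t_n=nh$ and $\rho=(h,\Delta x)$.

The cells are the cubes of the lattice $\Delta x\,\mathbb Z^d$. Each cell carries finitely many nodes, including its vertices, and $G$ is the set of all nodes. For $G'\subset G$ we put $\|u\|_{G'}=\sup_{G'}|u|$. Constants $C$ depend only on $\hat K,T,d,q$ and on the quantities $\Lambda,m,\chi$ introduced below.

The next proposition is standard. See [8, Proposition 1] for (i), and [10] or the proof of the upper bound in [1, Theorem 3.1] for (ii).

**Proposition 1.** *(i) Equation (1) has a unique bounded viscosity solution $v$, and $|v|_1\le C$. The comparison principle holds for bounded sub- and supersolutions.*

*(ii) For each $\varepsilon\in(0,1]$ there is a smooth function $\phi$ on $[0,T]\times\mathbb R^d$ such that $\partial_t\phi\le\mathcal L^a\phi$ for all $a$, $|\phi-v|_0\le C\varepsilon$, and*

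$$
|\partial_t^iD^j\phi|_0\le C\varepsilon^{1-2i-j}\qquad(1\le2i+j\le4).\tag{5}
$$

For $\varepsilon\ge0$ let $\Phi_\varepsilon(x)=(|x|^2+\varepsilon^2)^{1/2}$. The following inequality will serve in a discrete doubling of variables.

**Lemma 1.** *Let $Z$ be a random vector with $|\mathbb EZ|\le\lambda h\,\Phi_\varepsilon(x)$ and $\mathbb E|Z|^2\le\lambda h\,\Phi_\varepsilon(x)^2$. Then $\mathbb E\,\Phi_\varepsilon(x+Z)\le(1+2\lambda h)\Phi_\varepsilon(x)$.*

*Proof.* We have

$$
\mathbb E\,\Phi_\varepsilon(x+Z)^2=\Phi_\varepsilon(x)^2+2x\cdot\mathbb EZ+\mathbb E|Z|^2\le(1+3\lambda h)\Phi_\varepsilon(x)^2 .
$$

Jensen's inequality concludes. ∎

## 3 General discretization

For a function $w$ on $\mathbb R^d$, define the two-point mean

$$
Mw(y,p,z)=\tfrac12\big(w(y+p+z)+w(y+p-z)\big).
$$

Call $(p,z)$ *admissible* if $|p|\le\hat Kh$ and $|z|\le\hat K\sqrt{qh}$. Let $p_a=hb_a$ and $z_{a,i}=\sqrt{qh}\,(\sigma_a)_i$, where $(\sigma_a)_i$ is the $i$-th column of $\sigma_a$. These pairs are admissible. One step of the Camilli–Falcone scheme is

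$$
S_tw(x)=\inf_a\Big\{\frac1q\sum_{i=1}^qMw(x,p_a,z_{a,i})+hc_aw(x)+hf_a\Big\},
$$

with the coefficients evaluated at $(t,x)$.

A reconstruction $T_\rho$ maps bounded functions on $G$ to functions on $\mathbb R^d$. The fully discrete scheme is

$$
U^0=g|_G,\qquad U^{n+1}=(S_{t_n}T_\rho U^n)|_G,\qquad\tilde v_\rho(t_n,\cdot)=T_\rho U^n.\tag{6}
$$

This is the recursion analysed in the proof of [15, Theorem 1]. Its error is

$$
\mathcal E=\max_{t_n\le T}\|\tilde v_\rho(t_n,\cdot)-v(t_n,\cdot)\|_\infty .
$$

We compare (6) with a semi-discrete scheme that may diffuse less often, by longer jumps. For $\theta\in[h,1]$, let $\eta$ have the law

$$
\mathbb P(\eta=\theta^{-1/2})=\mathbb P(\eta=-\theta^{-1/2})=\theta/2,\qquad\mathbb P(\eta=0)=1-\theta.\tag{7}
$$

Define $w^0=g$ and $w^{n+1}=\inf_aP^a_{t_n}w^n$, where

$$
P^a_tw(x)=(1+hc_a)\,\frac1q\sum_{i=1}^q\mathbb E\,w(x+p_a+\eta z_{a,i})+hf_a.\tag{8}
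$$

The following is a variant of [7, Theorem 7.2]. It is proved in the Appendix.

**Proposition 2.** *For $t_n\le T$, we have $\|w^n\|_\infty+[w^n]_1\le C$ and $\|w^n-v(t_n,\cdot)\|_\infty\le C(h/\theta)^{1/4}$.*

We now state the hypothesis on the reconstruction.

**Assumption 1.** There are a set $G'\subset G$ and numbers $\theta\in[h,1]$, $\delta>0$, $\tilde K_h\in[0,1]$ and $\Lambda\ge1$ with the two properties below. In them, $u$ ranges over bounded functions on $G$, $\phi$ ranges over bounded Lipschitz functions on $\mathbb R^d$, and

$$
\omega(u,\phi)=\Lambda\Big(\|u-\phi\|_{G'}+\delta[\phi]_1+\tilde K_h\big(1+\|u\|_{G'}\big)\Big).
$$

(a) For all $u$ and $\phi$, $\ \|T_\rho u-\phi\|_\infty\le\omega(u,\phi)$.

(b) For each $u$, each $y\in G'$ and each admissible $(p,z)$, there is a random pair $(\eta,Y)$ such that $\eta$ has the law (7), $Y$ takes finitely many values in $G'$, and $R=Y-y-p-\eta z$ satisfies

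$$
|\mathbb ER|\le\Lambda\delta h,\qquad\mathbb E|R|^2\le\Lambda\delta^2h.\tag{9}
$$

Moreover,

$$
|M(T_\rho u)(y,p,z)-\mathbb Eu(Y)|\le h\,\omega(u,\phi)\qquad\text{for all }\phi.\tag{10}
$$

**Remark 1.** The law of $Y$ may depend on $u$, as the weights do in [15]. There are three relaxations with respect to that paper.

- Positivity is required of two-point means only.
- The mean and the variance of the displacement $R$ are bounded separately.
- The remainder in (10) may contain signed weights of total mass $O(h)$, acting on the oscillation of $u$ at scale $\delta$.

**Theorem 1.** *Under (4) and Assumption 1,*

$$
\mathcal E\le C\big((h/\theta)^{1/4}+\delta+\tilde K_h\big).
$$

*Proof.* Put $\varepsilon=\delta+\tilde K_h+\sqrt h$. Let $L\ge1$ be a bound for $\|w^n\|_\infty+[w^n]_1$ from Proposition 2. We show by induction that, for a suitable constant $C_0$ and $L_n=L(1+C_0h)^n$,

$$
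|U^n(y)-w^n(x)|\le L_n\Phi_\varepsilon(y-x)\qquad(y\in G',\ x\in\mathbb R^d).\tag{11}
$$

This is true for $n=0$. Assume it at step $n$. Then $\|U^n-w^n\|_{G'}\le L_n\varepsilon$ and $\|U^n\|_{G'}\le L+L_n\varepsilon$. Since $\tilde K_h\le\min(1,\varepsilon)$,

$$
\omega(U^n,w^n)\le5\Lambda L_n\varepsilon.\tag{12}
$$

Fix $y,x,a,i$ and write $\Phi=\Phi_\varepsilon(y-x)$. Let $(p,z)$ and $(p',z')$ be the values of $(p_a,z_{a,i})$ at $(t_n,y)$ and at $(t_n,x)$. Take the pair $(\eta,Y)$ given by (b) for $(U^n,y,p,z)$, and put $X=x+p'+\eta z'$. Then $Y-X=y-x+Z$, where

$$
Z=(p-p')+\eta(z-z')+R .
$$

We have $\mathbb E\eta=0$ and $\mathbb E\eta^2=1$. Hence (4) and (9) give

$$
|\mathbb EZ|\le\hat Kh|y-x|+\Lambda\delta h\le Ch\Phi,\qquad
\mathbb E|Z|^2\le Ch|y-x|^2+3\Lambda\delta^2h\le Ch\Phi^2 .
$$

By (11) and Lemma 1, $\mathbb E|U^n(Y)-w^n(X)|\le(1+Ch)L_n\Phi$. Together with (10) and (12), this yields

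$$
|M(T_\rho U^n)(y,p,z)-\mathbb Ew^n(X)|\le(1+Ch)L_n\Phi.\tag{13}
$$

For the terms of order zero, (a) and (12) give

$$
|T_\rho U^n(y)-\mathbb Ew^n(X)|\le5\Lambda L_n\varepsilon+L\big(|y-x|+C\sqrt h\big)\le CL_n\Phi .
$$

Therefore

$$
h\big|c_a(t_n,y)T_\rho U^n(y)-c_a(t_n,x)\mathbb Ew^n(X)\big|+h\big|f_a(t_n,y)-f_a(t_n,x)\big|\le ChL_n\Phi .
$$

Add this to (13), average over $i$, and use the fact that two infima over $a$ differ by at most the supremum of the differences. We get $|U^{n+1}(y)-w^{n+1}(x)|\le(1+Ch)L_n\Phi$. None of these constants depends on $C_0$, so a suitable choice of $C_0$ closes the induction.

Now $L_n\le Le^{C_0T}$, so (a) and (12) give $\|T_\rho U^n-w^n\|_\infty\le C\varepsilon$. Proposition 2 and the inequality $\sqrt h\le(h/\theta)^{1/4}$ finish the proof. ∎

**Remark 2.** In [15] the recursion is also started at times $\tau\in(0,h)$, from $(1-\tau/h)U^0+(\tau/h)U^1$. The same bound holds at the times $\tau+t_n$. Indeed, $\|w^1-g\|_\infty\le C\sqrt h$, so this starting value satisfies (11) with $n=0$ and a larger $L$. Shifting time by $\tau$ changes the coefficients by at most $\hat K\sqrt h\le\hat K\Phi$, and changes $v$ by at most $C\sqrt h$.

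## 4 Some approximating operators

### 4.1 Operators with nonnegative weights

**Proposition 3.** *Suppose that $T_\rho u(x)=\sum_jw_ju(y_j)$, where the $y_j$ are the nodes of a cell containing $x$. Suppose that the weights, which may depend on $u$ and $x$, satisfy $w_j\ge0$ and $|\sum_jw_j-1|\le\tilde K_hh$, with $\tilde K_h\le1$.*

*Then Assumption 1 holds with $G'=G$, $\theta=1$, $\Lambda=d$ and $\delta=\Delta x/h$. If in addition $\sum_jw_j(y_j-x)=0$, it holds with $\delta=\Delta x/\sqrt h$.*

*Proof.* Normalizing the weights changes $T_\rho u$ by at most $\tilde K_hh\|u\|_G$. Since $|y_j-x|\le\sqrt d\,\Delta x$, this gives (a).

Given $\eta=\pm1$, draw $Y$ with the normalized weights at the point $y+p+\eta z$. Then (10) holds and $|R|\le\sqrt d\,\Delta x$. Under the additional hypothesis, $\mathbb ER=0$. So (9) holds in both cases. ∎

The first case is the assumption of [15], so Theorem 1 contains (2). The second case covers multilinear interpolation and the Bernstein operators of [15].

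### 4.2 An operator with positive two-point means

We choose a spacing $\ell$ and parameters $\delta,\theta$ as follows.

- **Case 1: $h\ge\Delta x^{3/2}$.** Take $\ell=\Delta x$, $\delta=\Delta x/\sqrt h$ and $\theta=1$.
- **Case 2: $h<\Delta x^{3/2}$.** Let $\ell$ be the smallest multiple of $\Delta x$ with $\ell\ge8\hat K\sqrt{qh}$. Take $\delta=\ell^{1/3}$ and $\theta=h/\delta^4$.

In Case 2, $\ell\le C\Delta x^{3/4}$. Fix $\Delta x_0\le1$, depending only on $\hat K,d,q$, such that $\ell\le1/d$ in Case 2 whenever $\Delta x\le\Delta x_0$. From now on $\Delta x\le\Delta x_0$. In Case 2 we then have $h\le\theta\le\ell^{2/3}/64\le1/2$. In both cases,

$$
\ell\le\delta\le1,\qquad\delta\le C\delta_\rho,\qquad(h/\theta)^{1/4}\le h^{1/4}+\delta.\tag{14}
$$

For the second inequality, note that $\Delta x/\sqrt h\le h^{1/6}$ in Case 1, while $\delta\le C(\Delta x+\sqrt h)^{1/3}\le C\Delta x/\sqrt h$ in Case 2.

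Let $G'=\ell\mathbb Z^d$, and let $I$ be multilinear interpolation on $G'$. Fix a smooth function $\chi\ge0$, supported in $[-\frac34,\frac34]^d$, with $\sum_{k\in\mathbb Z^d}\chi(\cdot-k)=1$. On $[-\frac14,\frac14]^d$, the function $\chi$ equals $1$ and its other translates vanish.

In Case 1 we put $B=I$. In Case 2, let $\kappa(\zeta)=2\min(|\zeta|,\hat Kh)$ and define, for $y\in G'$,

$$
B_yu(\zeta)=u(y)+\sum_{j=1}^d\sum_\pm\frac{\kappa(\zeta)\pm\zeta_j}{2\ell}\big(u(y\pm\ell e_j)-u(y)\big)
+\frac\theta2\sum_\pm\Big(Iu\big(y\pm\zeta/\sqrt\theta\big)-u(y)\Big).
$$

We then put

$$
Bu(x)=\sum_{y\in G'}\chi\Big(\frac{x-y}{\ell}\Big)B_yu(x-y).
$$

The coefficients $\kappa(\zeta)\pm\zeta_j$ can be negative, so $B$ is not monotone in general. In both cases $B$ is linear and $Bu=u$ on $G'$.

**Lemma 2.** *Let $y\in G'$ and let $(p,z)$ be admissible.*

*(i) We have $\|Bu\|_\infty\le C\|u\|_{G'}$ and $\|B\phi-\phi\|_\infty\le C\ell[\phi]_1$.*

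*(ii) There is a pair $(\eta,Y)$, independent of $u$, such that $\eta$ has the law (7), $Y$ takes finitely many values in $G'$, and*

$$
M(Bu)(y,p,z)=\mathbb Eu(Y),\qquad\mathbb ER=0,\qquad\mathbb E|R|^2\le C\delta^2h,
$$

*where $R=Y-y-p-\eta z$.*

*(iii) For $\phi\in C^4_b(\mathbb R^d)$,*

$$
|M(B\phi-\phi)(y,p,z)|\le Ch\sum_{j=2}^4\delta^j\|D^j\phi\|_\infty .
$$

*Proof.* The weights of $I$ at a point $x$ form a probability with mean $x$ and variance at most $d\ell^2/4$. In particular $\|I\phi-\phi\|_\infty\le C\ell^2\|D^2\phi\|_\infty$. In Case 1 we have $\ell^2=h\delta^2$, and the three claims follow. We turn to Case 2.

(i) Only values $|\zeta|\le\sqrt d\,\ell$ occur in $Bu$, and $\kappa(\zeta)\le2|\zeta|$. So the coefficients of $B_y$ are bounded. Moreover,

$$
|B_y\phi(\zeta)-\phi(y)|\le C\ell[\phi]_1+\theta\big(|\zeta|/\sqrt\theta+\sqrt d\,\ell\big)[\phi]_1\le C\ell[\phi]_1 .
$$

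Summing against the partition of unity proves (i).

(ii) Put $\zeta_\pm=p\pm z$. Since $|\zeta_\pm|\le2\hat K\sqrt{qh}\le\ell/4$, we have $Bu(y+\zeta_\pm)=B_yu(\zeta_\pm)$. Let $\bar\kappa=\frac12(\kappa(\zeta_+)+\kappa(\zeta_-))$. One of $|\zeta_+|,|\zeta_-|$ is at least $|p|$, so $|p|\le\bar\kappa\le2\hat Kh$. Averaging over $\zeta_\pm$ gives

$$
\begin{aligned}
M(Bu)(y,p,z)={}&\Big(1-\theta-\frac{d\bar\kappa}{\ell}\Big)u(y)+\sum_{j=1}^d\sum_\pm\frac{\bar\kappa\pm p_j}{2\ell}\,u(y\pm\ell e_j)\\
&+\frac\theta4\sum_{\epsilon,\epsilon'=\pm1}Iu\Big(y+\frac{\epsilon z+\epsilon'p}{\sqrt\theta}\Big).
\end{aligned}\tag{15}
$$

We have $\theta\le1/2$ and $d\bar\kappa/\ell\le d\ell/32\le1/2$. So all the weights in (15) are nonnegative, and they sum to one.

Draw $Y$ with these weights. Set $\eta=0$ for the terms of the first line, and $\eta=\epsilon/\sqrt\theta$ for those of the second. Then $\eta$ has the law (7), and $\mathbb EY=y+p$. Thus $\mathbb ER=0$, and

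$$
\mathbb E|R|^2\le\mathbb E|Y-y-\eta z|^2\le d\bar\kappa\ell+|p|^2+\theta d\ell^2/4\le C\delta^2h .
$$

The last step uses $\ell=\delta^3$, $h\le\delta^4$ and $\theta\ell^2=h\delta^2$.

(iii) Apply (15) to $\phi$. Replacing $I\phi$ by $\phi$ costs at most $C\theta\ell^2\|D^2\phi\|_\infty$. Taylor's formula at $y$ then shows that $M(B\phi)(y,p,z)$ equals

$$
\phi(y)+p\cdot D\phi(y)+\tfrac14\sum_\pm\zeta_\pm^TD^2\phi(y)\zeta_\pm\tag{16}
$$

up to an error $C(h\ell+\theta\ell^2)\|D^2\phi\|_\infty+Ch^2\theta^{-1}\|D^4\phi\|_\infty$.

The mean $M\phi(y,p,z)$ equals (16) up to $Ch^2(\|D^3\phi\|_\infty+\|D^4\phi\|_\infty)$, because the terms cubic in $z$ cancel. Since $\ell\le\delta^2$, $\theta\ell^2=h\delta^2$ and $h\le h/\theta=\delta^4$, claim (iii) follows. ∎

### 4.3 Correction on a coarse grid

Fix a degree $m\ge3$, and let $\bar\delta=\ell\lceil\delta/\ell\rceil\in[\delta,2\delta]$. For $k\in\mathbb Z^d$, let $\pi_ku$ be the tensor Lagrange polynomial that interpolates $u$ at the points $\bar\delta(k+\{0,\dots,m\}^d)$ of $G'$. Put

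$$
\Pi u(x)=\sum_{k\in\mathbb Z^d}\chi(x/\bar\delta-k)\,\pi_ku(x).
$$

**Lemma 3.** *For bounded $u$ and bounded Lipschitz $\phi$,*

$$
\|D^j\Pi u\|_\infty\le C\delta^{-j}\big(\|u-\phi\|_{G'}+\delta[\phi]_1\big)\qquad(1\le j\le4).\tag{17}
$$

*If $4\le s\le m+1$ and $\phi\in C_b^s(\mathbb R^d)$, then*

$$
\|D^j(\phi-\Pi\phi)\|_\infty\le C\delta^{s-j}\|D^s\phi\|_\infty\qquad(1\le j\le4).\tag{18}
$$

*Proof.* The operator $\Pi$ is linear and reproduces polynomials of degree at most $m$. By scaling,

$$
|D^j\Pi u(x)|\le C\delta^{-j}\max\{|u(y)|:\ y\in G',\ |y-x|\le C\delta\}.
$$

For (17), apply this to $u$ minus the constant $\phi(x)$. For (18), apply it to $\phi$ minus its Taylor polynomial of degree $s-1$ at $x$. ∎

The reconstruction announced in the introduction is

$$
T^\star_\rho u=Bu+(\Pi u-B\Pi u).\tag{19}
$$

It is linear, it interpolates $u$ on $G'$, and it depends on the equation only through $\hat K$, $d$ and $q$.

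Given any interpolator $\mathcal I$, for instance one of the Lagrange or spline interpolators of [15], we may also use the truncation

$$
T_\rho u=\max\big\{T^\star_\rho u-\tilde K_hh,\ \min\{\mathcal Iu,\ T^\star_\rho u+\tilde K_hh\}\big\}.
$$

The next theorem covers this operator, and also $T^\star_\rho$ itself with $\tilde K_h=0$.

**Theorem 2.** *Assume (4), $h\le1/(2\hat K)$ and $\Delta x\le\Delta x_0$. No relation between $h$ and $\Delta x$ is required. Let $\tilde K_h\in[0,1]$, and suppose that $\|T_\rho u-T^\star_\rho u\|_\infty\le\tilde K_hh$ for all bounded $u$.*

*(i) The error satisfies*

$$
\mathcal E\le C\big(h^{1/4}+\delta_\rho+\tilde K_h\big)\le C\big(h^{1/4}+\Delta x^{1/4}+\tilde K_h\big).
$$

*(ii) Let $s$ be an integer with $4\le s\le m+1$. Suppose that $\partial_tv$, $\partial_t^2v$ and $D^jv$, $j\le s$, are continuous and bounded on $[0,T]\times\mathbb R^d$. Then*

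$$
\mathcal E\le C'\big(h+\delta_\rho^{\,s}+\tilde K_h\big)\le C'\big(h+\Delta x^{s/4}+\tilde K_h\big),
$$

*where $C'$ denotes constants that also depend on the bounds for these derivatives.*

*Proof.* (i) Write $N=\|u-\phi\|_{G'}+\delta[\phi]_1$. Lemma 2(i), (17) and $\ell\le\delta$ give

$$
\|T^\star_\rho u-\phi\|_\infty\le\|B(u-\phi)\|_\infty+\|B\phi-\phi\|_\infty+C\ell[\Pi u]_1\le CN.\tag{20}
$$

Let $Y$ be as in Lemma 2(ii). Then Lemma 2(iii) and (17) give

$$
|M(T^\star_\rho u)(y,p,z)-\mathbb Eu(Y)|=|M(\Pi u-B\Pi u)(y,p,z)|\le ChN.\tag{21}
$$

So $T_\rho$ satisfies Assumption 1 with a constant $\Lambda$ independent of $\rho$. Theorem 1 and (14) prove (i).

(ii) Taking $\phi=0$ in (20) and (21) gives the stability bounds

$$
\|T^\star_\rho u\|_\infty\le C\|u\|_{G'},\qquad|M(T^\star_\rho u)(y,p,z)|\le(1+Ch)\|u\|_{G'}.\tag{22}
$$

Let $v^n=v(t_n,\cdot)$ and $e_n=\|U^n-v^n\|_{G'}$. By (19) and linearity,

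$$
T^\star_\rho U^n-v^n=T^\star_\rho(U^n-v^n)+(B-\mathrm{Id})(v^n-\Pi v^n).
$$

We estimate the first term by (22), and the second by Lemma 2(i), Lemma 2(iii) and (18). For $y\in G'$ and admissible $(p,z)$, this gives

$$
\begin{aligned}
\|T_\rho U^n-v^n\|_\infty&\le Ce_n+C'\delta^s+\tilde K_hh,\\
|M(T_\rho U^n-v^n)(y,p,z)|&\le(1+Ch)e_n+C'h\delta^s+\tilde K_hh .
\end{aligned}\tag{23}
$$

Here $v$ is a classical solution. Taylor's formula gives, uniformly in $x$,

$$
S_{t_n}v^n=v^n+h\inf_a\mathcal L^av(t_n,\cdot)+O(h^2)=v^{n+1}+O(h^2).
$$

Combining this with (23), we obtain

$$
e_{n+1}\le(1+Ch)e_n+C'h\,(h+\delta^s+\tilde K_h).
$$

Since $e_0=0$, the discrete Gronwall lemma gives $e_n\le C'(h+\delta^s+\tilde K_h)$. The first line of (23) and (14) finish the proof. ∎

**Remark 3.** Take $\tilde K_h=0$. If $h\le\Delta x^2$, the bound in (i) is $O(\Delta x^{1/3})$, however small $h$ is. The best rate that (2) gives for any choice of $h$ is $\Delta x^{1/5}$. If $h=\Delta x^k$ and the hypotheses of (ii) hold with $s\ge4k$, the error is $O(h)$.

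**Remark 4.** One evaluation of $T^\star_\rho u$ uses a number of nodal values bounded in terms of $d$ and $m$. At the points where the scheme evaluates it from a node of $G'$, these values lie within distance $C\delta$. When $T_\rho=T^\star_\rho$, only the values on $G'$ need to be computed.

## 5 Some test cases

We take $d=q=1$ and solve two problems explicitly, in order to obtain lower bounds.

### 5.1 A control problem for the truncated cubic interpolators

On the reference cell $[-1,1]$ take the nodes $-1,-\alpha,\alpha,1$. The Gauss–Lobatto–Legendre nodes have $\alpha^2=1/5$, and the Gauss–Lobatto–Chebyshev nodes have $\alpha^2=1/4$. The operator of [15] clips the cubic interpolant on each cell to

$$
\big[\,\underline u-\tilde K_hh|\underline u|,\ \ \overline u+\tilde K_hh|\overline u|\,\big],
$$

where $\underline u$ and $\overline u$ are the extreme nodal values in that cell.

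Without clipping, Gauss–Lobatto–Legendre interpolation of degree at least three is reported in [5] to be unstable for transport. Clipping keeps the solution bounded, but the next result shows that the limit can be wrong.

**Proposition 4.** *Let $T_\rho$ be either of these two operators, with any $\tilde K_h\ge0$.*

*(i) There is $c_0>0$, depending only on $T$, such that for all small $h$ and $\Delta x$ some data satisfying (4) with $\hat K=30$ give $\mathcal E\ge c_0\min(1,\Delta x/h)$.*

*(ii) If $\rho_k\to0$ and $\Delta x_k/h_k\not\to0$, there is a single set of data satisfying (4) for which $\mathcal E\not\to0$.*

*Proof.* Take $A=\{-1,1\}$, $\sigma_a=c_a=0$, $b_a=a\beta$ and $f_a=-7a\beta$. Here $0<\beta\le\beta_0$, with $\beta_0\le1$ chosen below, and $r:=2\beta h/\Delta x\le1/4$. The exact solution and the scheme are

$$
v(t,x)=\min_{|\xi|\le\beta t}\{g(x+\xi)-7\xi\},\qquad U^{n+1}(y)=\min_{a=\pm1}\{T_\rho U^n(y+a\beta h)-7a\beta h\}.
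$$

*Step 1: a discrete solution with the wrong speed.* Let $\mu=2/((1-r)^2-\alpha^2)$, so that $2\le\mu\le32/5$. Define $F$ on $[-1,1]$ by $F(-1)=0$ and

$$
F'(\xi)=1-\mu\big((\xi+r/2)^2-\alpha^2-r^2/12\big).
$$

Extend $F'$ with period 2, keeping $F$ continuous. Then $-6\le F'\le3$, and the mean of $F'$ is

$$
\nu=1-\mu\big(1/3-\alpha^2+r^2/6\big)\in[0,5/6].
$$

For $\xi\in[-1+r,1]$, integration gives

$$
F(\xi)-F(\xi-r)=rH(\xi),\qquad H(\xi)=1-\mu(\xi^2-\alpha^2).
$$

We have $H(\pm\alpha)=1$, $H(-1+r)=-1$ and $H(1)\le1$. Also $H(\pm\alpha+r)\ge-1$, because $\alpha+r\le1-r$. Hence at every node $\xi$,

$$
\min\{F(\xi-r),F(\xi+r)\}=F(\xi)-r .
$$

The minimum is attained on the left at interior nodes, and on the right at vertices.

Put

$$
\gamma(x)=7x+\frac{\Delta x}2F\Big(\frac{2x}{\Delta x}-1\Big),\qquad\Gamma^n=\gamma-\beta t_n .
$$

Then $\gamma$ is cubic on each cell, $\gamma(0)=0$, $1\le\gamma'\le10$, and $|\gamma(x)-(7+\nu)x|\le C\Delta x$. Since $\Gamma^n$ is increasing, it is never clipped. Thus $\Gamma^n$ solves the recursion exactly.

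*Step 2: bounded initial data.* Let $g$ be any function with $g=\gamma$ on $[-1,1]$, $|g|\le10$ and $[g]_1\le10$. Then (4) holds with $\hat K=30$.

Let $y$ be a node and $x=y\pm\beta h$. These two points lie in a common cell. Let $D$ be the maximum of $|U^n-\Gamma^n|$ over the nodes of that cell. We claim that, for an absolute constant $C_1\ge1$,

$$
\big|\big(T_\rho U^n(x)-U^n(y)\big)-\big(\Gamma^n(x)-\Gamma^n(y)\big)\big|\le C_1rD.\tag{24}
$$

Indeed, the derivative of the cubic interpolant of $U^n$ differs from $\gamma'$ by at most $C_2D/\Delta x$, with $C_2$ absolute.

- If $C_2D\le\Delta x$, this cubic is nondecreasing, so it is not clipped. The left side of (24) is then at most $\beta hC_2D/\Delta x$.
- If $C_2D>\Delta x$, note that clipping to an interval containing $U^n(y)$ cannot increase the distance to $U^n(y)$. The left side is then at most $\beta h(20+C_2D/\Delta x)\le21\beta hC_2D/\Delta x$.

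This proves (24).

Let $D_n=\sup_{y\in G}e^{-|y|/\Delta x}|U^n(y)-\Gamma^n(y)|$. By (24), $D_{n+1}\le(1+eC_1r)D_n$. The difference $g-\gamma$ vanishes on $[-1,1]$ and is bounded by $20|y|$, so $D_0\le20e^{-1/\Delta x}$ for $\Delta x\le1$.

Choose $\beta_0=\min\{1,1/(4eC_1T)\}$. Since $nr\le2\beta T/\Delta x$, we get $D_n\le20e^{-1/(2\Delta x)}$. In particular,

$$
\tilde v_\rho(t_n,0)=U^n(0)\le-\beta t_n+C\Delta x .
$$

On the other hand $\beta T\le1$, so the formula for $v$ gives $v(t_n,0)\ge-\nu\beta t_n-C\Delta x$. Taking $t_n\ge T/2$, we obtain

$$
\mathcal E\ge\beta T/12-C\Delta x.\tag{25}
$$

*Step 3: conclusion.* For (i), take $\beta=\min\{\beta_0,\Delta x/(8h)\}$. Then $\Delta x/\beta\to0$ as $\rho\to0$, and (25) gives the claim.

For (ii), pass to a subsequence with $\Delta x_k/h_k\ge\lambda>0$, and fix $\beta=\min\{\beta_0,\lambda/8\}$. Choose points $x_k\in\Delta x_k\mathbb Z$ at mutual distance at least 4, and let $\gamma_k$ be the function of Step 1 for $\rho_k$. Define $g=\gamma_k(\cdot-x_k)$ on $[x_k-1,x_k+1]$. Let $g$ go linearly to zero at $x_k\pm2$, and set $g=0$ elsewhere. Step 2 applies around each $x_k$, so (25) holds for every large $k$ with the same data. ∎

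Let $\tilde K_h\to0$. By (2) and Proposition 4, these two schemes converge uniformly on $\mathbb R$ for all data satisfying (4) if and only if $\Delta x=o(h)$.

### 5.2 A test case without control

The last result concerns translation invariant linear operators with Lebesgue constant $1+O(h)$.

**Proposition 5.** *Let $G=\Delta x\,\mathbb Z$ and $\delta=\Delta x/\sqrt h\le1$, and let $s\ge1$ be an integer. Suppose that*

$$
T_\rho u(y+\Delta x/2)=\sum_j\lambda_ju(y+j\Delta x)\quad(y\in G),\qquad\sum_j|\lambda_j|\le1+\Lambda h .
$$

*There are $c_0,C_0>0$, depending only on $\Lambda,T,s$, with the following property. For all small $h$, some data satisfying (4) with $\hat K=C_0$ give $\mathcal E\ge c_0\delta^s$, although $\partial_tv$, $\partial_t^2v$ and $D^jv$, $j\le s$, are bounded by $C_0$.*

*Proof.* Take $\sigma=\delta/2$ and $b=c=f=0$. Let $g=\delta^se^{ikx/\delta}$ with $|k|\le k_0$, where $k_0^2=24(\Lambda+2/T+1)$. We take real or imaginary parts at the end. The solution $v=e^{-k^2t/8}g$ has the required bounds.

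The scheme evaluates $T_\rho$ at the midpoints of the cells. Hence $U^n=\mu_k^nv(t_n,\cdot)$ on $G$, where

$$
\mu_k=e^{k^2h/8}\cos(k\sqrt h/2)\,\hat\lambda(k)=(1+O(h^2))\hat\lambda(k),\qquad\hat\lambda(k)=\sum_j\lambda_je^{ik(j-1/2)\sqrt h}.
$$

Let $n_T=\lfloor T/h\rfloor$. Suppose that $|\mu_k^n-1|\le1/2$ for all $n\le n_T$ and all $|k|\le k_0$. The identity $\mu_k^{n_T}-1=(\mu_k-1)\sum_{n<n_T}\mu_k^n$ then gives $|\mu_k-1|\le1/n_T\le2h/T$. So

$$
\operatorname{Re}\hat\lambda(k)\ge1-2h/T-O(h^2)\qquad(|k|\le k_0).
$$

On the other hand, let $\operatorname{sinc}x=(\sin x)/x$. For small $h$, the mean of $\hat\lambda$ over $[-k_0,k_0]$ is

$$
\sum_j\lambda_j\operatorname{sinc}\big(k_0(j-\tfrac12)\sqrt h\big)\le(1+\Lambda h)\operatorname{sinc}(k_0\sqrt h/2)=1-(2/T+1)h+O(h^2).
$$

This is a contradiction for small $h$.

So for some $k$ and some $n\ge1$, we have $|U^n(0)-v(t_n,0)|\ge\frac12e^{-k_0^2T/8}\delta^s$. The real or the imaginary part of $g$ gives at least half of this. Finally,

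$$
U^n(0)-v(t_n,0)=M\big(\tilde v_\rho(t_{n-1},\cdot)-v(t_{n-1},\cdot)\big)(0,0,\Delta x/2)+O(h^2\delta^s),
$$

which gives the lower bound on $\mathcal E$. ∎

**Remark 5.** In Case 1, $T^\star_\rho$ has Lebesgue constant $1+O(h)$. Averaging $\Pi$ over the shifts of the coarse grid makes it translation invariant and preserves Lemma 3. So in that case the term $(\Delta x/\sqrt h)^s$ of Theorem 2 is optimal within this class.

For $h=\Delta x^2$, Proposition 5 shows that the worst-case error in this class does not tend to zero. This is why Case 2 controls only the two-point means. We do not claim that the exponent $1/3$ in (3) is optimal.

## 6 Appendix

### 6.1 Proof of Proposition 2

We follow the method of [10, 7]. Extend the coefficients to all $t\in\mathbb R$, constant in time outside $[0,T]$, and run (8) up to time $T+2$. Since $1+hc_a\ge0$, each $P_t^a$ is order preserving. Adding a constant $\lambda\ge0$ to $w$ increases $P^a_tw$ by at most $(1+\hat Kh)\lambda$.

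*Step 1: regularity.* We have $\|w^{n+1}\|_\infty\le(1+\hat Kh)\|w^n\|_\infty+\hat Kh$, so $\|w^n\|_\infty\le C$.

Let $\varepsilon\ge0$, and consider two recursions of the form (8), both started from $g$. Suppose that they have the same control set and coefficients bounded by $\hat K$. Suppose also that, at each step, corresponding coefficients at $x$ and $y$ differ by at most $3\hat K\Phi_\varepsilon(x-y)$.

Use the same variable $\eta$ in both recursions. By Lemma 1, a bound $L\Phi_\varepsilon(x-y)$ on their difference, with $L\ge1$, becomes $(1+Ch)L\Phi_\varepsilon(x-y)$ after one step. Hence their solutions satisfy

$$
|w^n(x)-\bar w^n(y)|\le C\Phi_\varepsilon(x-y).\tag{26}
$$

Taking $\bar w=w$ and $\varepsilon=0$ gives $[w^n]_1\le C$.

From now on $\varepsilon=(h/\theta)^{1/4}$, so that $h\le\varepsilon^4\le1$. Let $J=p_a+\eta z_{a,i}$, with $i$ uniform on $\{1,\dots,q\}$ and independent of $\eta$. Since $|D\Phi_\varepsilon|\le1$ and $|D^2\Phi_\varepsilon|\le C/\varepsilon$, we have $\mathbb E\Phi_\varepsilon(x+J)\le\Phi_\varepsilon(x)+Ch/\varepsilon$. Induction on $k\ge n$ therefore gives

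$$
|w^k(x)-w^n(x_0)|\le C\Phi_\varepsilon(x-x_0)+C(t_k-t_n)/\varepsilon.\tag{27}
$$

*Step 2: consistency.* We have $\mathbb E\eta=\mathbb E\eta^3=0$, $\mathbb E\eta^2=1$ and $\mathbb E\eta^4=1/\theta$. Therefore

$$
\mathbb EJ=hb_a,\qquad\mathbb EJJ^T=h\sigma_a\sigma_a^T+O(h^2),\qquad\mathbb EJ^{\otimes3}=O(h^2),\qquad\mathbb E|J|^4\le Ch^2/\theta .
$$

If $\phi$ satisfies (5), Taylor's formula gives

$$
\big|P^a_t\phi(t,\cdot)-\phi(t+h,\cdot)-h(\mathcal L^a\phi-\partial_t\phi)(t,\cdot)\big|\le C\frac{h^2}{\theta\varepsilon^3}=Ch\varepsilon.\tag{28}
$$

*Step 3: lower bound.* Take $\phi$ from Proposition 1(ii). By (28),

$$
\phi(t_{n+1},\cdot)\le\inf_aP^a_{t_n}\phi(t_n,\cdot)+Ch\varepsilon .
$$

By monotonicity and induction, $\phi(t_n,\cdot)\le w^n+C\varepsilon$. Hence $v(t_n,\cdot)\le w^n+C\varepsilon$.

*Step 4: upper bound.* Let $\mathcal C=\{(\tau,\xi):-\varepsilon^2\le\tau\le0,\ |\xi|\le\varepsilon\}$. Define $W(t,\cdot)=g$ for $0\le t<h$. Define $W(t+h,x)$ by applying (8) to $W(t,\cdot)$ with the coefficients evaluated at $(t+\tau,x+\xi)$, and taking the infimum over $a\in A$ and $(\tau,\xi)\in\mathcal C$.

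The function $W$ is bounded. By the argument for (26), it is continuous on each strip $[t_n,t_{n+1})\times\mathbb R^d$. Since $h\le\varepsilon^2$, (26) also gives $|W(t,\cdot)-w^n|\le C\varepsilon$ on that strip. Together with (27), this shows that $W$ oscillates by at most $C\varepsilon$ on each set $(t,x)-\mathcal C$ with $0\le t\le T+h$.

Let $\varrho$ be the parabolic rescaling of a fixed smooth probability density, supported in $\mathcal C$. Put

$$
\phi(t,x)=\iint W(t-\tau,x-\xi)\,\varrho(\tau,\xi)\,d\tau\,d\xi .
$$

The oscillation bound shows that $\phi$ satisfies (5) and that $|\phi(t_n,\cdot)-w^n|\le C\varepsilon$.

For each $a$, use the control $(a,\tau,\xi)$ in the definition of $W(t-\tau+h,x-\xi)$. The coefficients are then evaluated at $(t,x)$. Integrating against $\varrho$ gives $\phi(t+h,\cdot)\le P^a_t\phi(t,\cdot)$. By (28), $\partial_t\phi\le\mathcal L^a\phi+C\varepsilon$ for all $a$.

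Thus, for a large enough constant $C$, the function $\phi-C\varepsilon e^{(\hat K+1)t}$ is a subsolution of (1) lying below $g$ at $t=0$. The comparison principle gives $\phi\le v+C\varepsilon$. Hence $w^n\le v(t_n,\cdot)+C\varepsilon$. ∎
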